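# Exact Maximum Inner Product Search in Sublinear Time over Sparse Vectors with O(log n) Weight Bits

Claude

*Autonomous unpublished manuscript*

***Abstract*—Maximum inner product search (MIPS) over $n$ sparse vectors is solved exactly by inverted lists, which may touch every vector, or approximately by hashing. We show that the exact problem has polynomially sublinear worst-case query time when data and queries have at most $s$ non-zero entries, each a signed $B$-bit integer, and $sB=O(\log n)$. The exponent can be chosen independently of the dimension and of how the bits are divided between $s$ and $B$. Our randomized index, PRISM, is built in expected time $\tilde O(n^{1+\varepsilon})$ and, with high probability, is correct on all queries. Once $s$ exceeds a constant, it occupies only $\tilde O(n^{1-\delta})$ words beside the read-only data. It combines a lossless transformation from vectors to sets, obtained from class field towers, with short sketches whose errors are corrected exactly. We also prove a converse under the Orthogonal Vectors Conjecture: if $s$ and $sB/\log n$ both tend to infinity, and $sB=n^{o(1)}$, then polynomial preprocessing cannot give polynomially sublinear queries.**

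***Index Terms*—Maximum Inner Product Search, Sparse Vectors, Exact Retrieval**

## I. Introduction

Lexical and learned sparse retrieval represent a document by a few weighted coordinates from a large vocabulary. The weights are commonly quantized to integers, and a query asks for the $k$ documents with the largest inner products. Inverted lists return the exact answer, but in the worst case they read a constant fraction of the dataset.

Zhao et al. [1] single out the lack of a guarantee better than $O(n)$ as a weakness of these methods. Their framework SOSIA turns non-negative vectors into random sets and counts minHash collisions. It returns a $c^2$-approximate answer with probability at least $1/2-1/e$, provided that the optimum $x^*$ satisfies $q^\top x^*\ge\gamma(\|q\|_1+\|x^*\|_1)$. Its index size and worst-case query time are both $O(n\log n)$. This leaves the underlying question open: for which sparse vectors can every query be answered polynomially faster than by a scan?

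We answer this question for exact search, with the negative half conditional on the Orthogonal Vectors Conjecture. We follow the plan of [1], transforming vectors into sets and then hashing the sets. Three obstacles arise. First, the transformation must lose nothing, yet a $B$-bit weight may produce only $O(B)$ set elements. Second, a short hash cannot separate the best score from many scores just below it. Third, the counts that we use to separate them are too numerous to store.

Our contributions are as follows. Throughout, data and queries have at most $s$ non-zero entries, each a signed $B$-bit integer.

- **A lossless set transformation.** We map vectors to sets of size $O(sB)$. The elements are divided into classes, and the overlaps within the classes determine the inner product (Lemmas 1 and 2).
- **Exact sublinear search.** If $sB\le C\log n$, we find the exact top $k$ in time $\tilde O(n^{1-\delta}+kn^\varepsilon)$, where $\delta>0$ depends only on $C$ and $\varepsilon$. No distribution, score gap or similarity promise is assumed. The index has size $\tilde O(n^{1-\delta})$ when $s$ exceeds a constant, and $\tilde O(n)$ otherwise (Theorem 1).
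- **A matching threshold.** If $s\to\infty$, $sB/\log n\to\infty$ and $sB=n^{o(1)}$, then polynomial preprocessing with polynomially sublinear queries would refute the Orthogonal Vectors Conjecture (Theorem 2).

The results are asymptotic. The saving $\delta$ is very small, and we make no claim of practical speed.

Section II discusses earlier work, and Section III fixes definitions and tools. Section IV describes PRISM, which Section V analyzes. Section VI proves the converse, and Section VII concludes.

## II. Related Work

### A. Exact Search over Dense Datasets

In fixed dimension $d$, partition trees count the points in a halfspace in time $\tilde O(n^{1-1/d})$ with linear space [8]. For simplex ranges this is essentially optimal in the semigroup model [9]. The saving vanishes as $d$ grows.

For Boolean vectors of dimension $O(\log n)$, Alman and Williams [10] and Alman, Chan and Williams [11] answer a *batch* of $n$ queries in truly subquadratic time. Single queries in that dimension are known to take sublinear time for orthogonal range searching and orthogonal vectors [12], [13]. We know of no earlier polynomial saving for MIPS, even in batches, in an intermediate regime such as $d=B=\sqrt{\log n}$.

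Williams [14] and Chen [15] proved conditional hardness for integer MIPS in very low dimension. Chen's recursive use of Chinese remaindering reaches dimension $2^{O(\log^* n)}$. We also recall a recent preprint that reaches every superconstant dimension using number fields [16]. Theorem 2 follows this line and guesses block sums in the manner of [17]. Its purpose is to keep the total bit length at $O(\log n)$ for every division between $s$ and $B$.

### B. Search over Sparse Datasets

WAND [2], block-max indexes [3] and the abc index [5] retrieve exactly by pruning with upper bounds, so their speed depends on the data. SINNAMON [4] and SOSIA [1] use approximate sketches. Set similarity filters [6], [7] have proven sublinear query time, but their saving disappears as the gap between near and far points closes.

### C. Sources of Our Techniques

Estimating a sum by sampling and then interpolating near the estimate is the idea behind the probabilistic polynomials of [10]. We use it without batching, by finding the points on which the estimate fails. Our short fingerprints resemble $b$-bit minwise hashing [27].

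Lemma 1 is an integer analogue of Chudnovsky–Chudnovsky multiplication [18] and its reverse [21]. It is built on number field codes [19], [20]. Function inversion [24] was used to compress near neighbor indexes by McCauley [25], and to search implicit sets by Aronov et al. [26].

## III. Preliminaries

Table I lists the main symbols. Logarithms have base two.

TABLE I: Notation.

| Symbol | Meaning |
|---|---|
| $n,\ d$ | Number of vectors and dimension |
| $s,\ B$ | Bounds on non-zero entries and bits per entry |
| $N$ | Number of vectors in a chunk |
| $m,\ \mu$ | Block length (a power of two) and $\mu=\log m$ |
| $G$ | Number of classes of set elements |
| $z,\ \hat z$ | Vector of class overlaps and its estimate |
| $a\circ b$ | Coordinatewise product |

### A. Problem Definition

**Definition 1.** An *$(s,B)$-vector* is a vector in $\mathbb Z^d$ with at most $s$ non-zero entries, each of absolute value less than $2^B$. Here $B\ge1$.

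**Definition 2.** Let $\mathcal D$ be a dataset of $n$ such vectors, and let $q$ be an $(s,B)$-vector. A *top-$k$ query* returns $k$ members of $\mathcal D$ with the largest values of $q^\top x$, breaking ties arbitrarily. A *counting query* with threshold $\tau$ returns the number of members with $q^\top x\ge\tau$.

We use a word RAM with words of $\Theta(\log(nd))$ bits. The dataset is an array in arbitrary order, which the index only reads. The *index size* counts all other stored words. The notation $\tilde O$ hides powers of $\log(nd)$ and factors depending only on fixed parameters.

### B. Tools

Besides McDiarmid's inequality and Chebyshev's estimates for primes, we use four published results.

**Fact 1** (class field towers; see [19], [20], [22])**.** *There are a prime $p$ and a constant $\Delta$ with the following property. For every power of two $D\ge2$, there is a number field of degree $D$ in which $p$ splits completely and whose discriminant has absolute value at most $\Delta^D$.*

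These fields are the layers of an infinite unramified 2-tower over a quadratic field. The tower is supplied by the Golod–Shafarevich theorem with prescribed splitting.

**Fact 2** (transference [23])**.** *For a lattice of rank $D$, the covering radius times the length of a shortest non-zero dual vector is at most $D/2$.*

**Fact 3** (function inversion [24])**.** *Let $f:[M]\to[M]$ and $1\le\sigma\le M^{1/10}$. There is a table of $\tilde O(M/\sigma)$ words with which a preimage of any image point is found in $\tilde O(\sigma^3)$ steps. The table is built in an expected $M^{O(1)}$ steps. An evaluation of $f$ counts as one step.*

**Fact 4** (partition trees [8])**.** *For fixed $d\ge2$, one can preprocess $N$ points of $\mathbb R^d$ in polynomial time and linear space so that the points in a halfspace are counted with $\tilde O(N^{1-1/d})$ arithmetic operations.*

## IV. The PRISM Framework

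PRISM stands for profiles, inversion, sketches and moments. It divides the dataset into chunks and computes the exact histogram of scores in each chunk. Section IV-A turns vectors into sets, Section IV-B groups the sets by short sketches, and Section IV-C recovers the histogram of each group. The lemmas are proved in Section V.

### A. A Lossless Set Transformation

**Definition 3.** Let $V$ and $V'$ be sets of integer vectors, each containing zero. An *$m$-encoding* is a map $E:V\to V'$ with $E(0)=0$ such that, for $a_i,b_i\in V$,
$$\sum_{i=1}^m E(a_i)\circ E(b_i)\quad\text{determines}\quad\sum_{i=1}^m a_i\circ b_i .$$
The map from the first sum to the second is the *decoder*.

Encodings can be composed, and they can be applied side by side to groups of coordinates. The next lemma shows that one long multiplication and linearly many short ones can simulate each other.

**Lemma 1.** *Let $m\ge4$ be a power of two and let $B\ge1$. With absolute implied constants, there are $m$-encodings*

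*(a) of $\{a\in\mathbb Z:|a|<2^B\}$ into $\{0,\dots,Q-1\}^t$, where $Q=O(m)$ and $t=O(B+\mu)$;*

*(b) of $\{0,1\}^B$ into the non-negative integers with $O(B\mu)$ bits.*

*For fixed $m$, both are constructed in time $2^{O(\log^2(2B))}$. Encoding and decoding then use time and memory polynomial in $B$.*

Fix an absolute constant $m_0\ge4$ such that $Q\le m^2$ whenever $m\ge m_0$. Assume $s\ge m\ge m_0$, and let $g$ be the power of two in $[s/m,2s/m)$. A map $h:[d]\to[g]$ is *balanced for $x$* if no bucket receives more than $m$ non-zero coordinates of $x$.

A *token* is a tuple $(i,j,v,\ell)$ with $i\in[d]$, $j\in[t]$, $0\le v<Q$ and $0\le\ell<4\mu$. Its *class* is $(h(i),j,\ell)$. With $E$ from Lemma 1(a), define the token sets
$$S(x)=\{(i,j,v,\ell):x_i\ne0,\ v=E(x_i)_j\},$$
$$R(q)=\{(i,j,v,\ell):\text{bit }\ell\text{ of }v\cdot E(q_i)_j\text{ is }1\}.$$
The *profile* of a set $S$ with respect to $R$ is the vector $z$ that counts the tokens of $S\cap R$ in each class.

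**Lemma 2.** *The number $G_0$ of classes satisfies $G_0m\le a\,sB\mu^2$ for an absolute constant $a\ge32$, and $|R(q)|\le m^3G_0$. If $h$ is balanced for $x$, then $S(x)$ has at most $m$ tokens per class. In that case $q^\top x$ can be computed from the profile of $S(x)$ with respect to $R(q)$ alone, in time polynomial in $sB$.*

### B. Indexing in PRISM

**Parameters.** Consider a chunk of $N$ vectors with $sB\le C'\log N$, where $C'\ge2$ is constant and $N$ is sufficiently large. Put $A=20000$. Let $m\ge m_0$ be the least power of two such that
$$m\ge(2A\Lambda\mu)^3,\qquad\text{where }\Lambda=aC'\mu^2 .$$
We continue to assume $s\ge m$. Smaller $s$ is treated in Section V-C.

Let $\theta$ be the largest power of $1/2$ that is at most $1/(A\Lambda\mu)$, and set
$$r=\theta m,\quad G=\Big\lceil\frac{\Lambda\log N}{m}\Big\rceil,\quad w=3Gr,\quad \rho=2\theta^3\Lambda,\quad T=\lceil2/\rho\rceil,\quad P=N^{1/100}.$$
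Then $m=O(C'^3\log^9C')$ and $\rho=\Omega(1/(C'^2\log^7C'))$. Moreover,
$$\theta^3m\ge1,\qquad \rho<\frac1{100},\qquad Gr\le\frac{2\log N}{A\mu}.\tag{1}$$
Since $G\ge G_0$, we add empty classes until there are exactly $G$.

**Instances.** Draw $H=\lceil2(e\sqrt m)^g\ln N\rceil$ independent maps $h$, each $s$-wise independent. Redraw them until every vector of the chunk has a balanced map, and assign each vector to its first balanced map.

Each $h$ defines an *instance* of $N$ sets. A vector $x$ assigned to $h$ contributes $S(x)$, and every other vector contributes the empty set. We store the number of these placeholders. The sets themselves are recomputed when needed, in time $\tilde O(H)$ each. The rest of this section concerns one instance.

**Sketches.** In each class, list the tokens of a set in sorted order and pad the list with blanks to $m$ *slots*. A sketch function makes $r$ independent trials per class. A trial chooses a uniform slot and a pairwise independent hash from tokens to $[m^4]$. It records the hash of the token in that slot, or a blank. The same choices are used for all sets.

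Given a query set $R$, a trial is *positive* if its record equals the hash of some token of $R$ in that class. For each class, let $\hat z$ be $m/r$ times the number of positive trials. This integer vector depends on the set only through its sketch value $y$, so we write $\hat z(y)$.

**Lemma 3.** *Fix a set with at most $m$ tokens per class and a query set with $|R|\le m^3G$. Then $\Pr[\|\hat z-z\|_1>w]\le N^{-\rho}$.*

Draw independent sketch functions $\mathrm{sk}_0,\dots,\mathrm{sk}_T$, with estimates $\hat z_0,\dots,\hat z_T$. The sets with $\mathrm{sk}_0(S)=y$ form the *cell* $y$.

**Implicit tables.** We keep our hash tables in the following compressed form.

**Lemma 4.** *Let $f$ map $[M]$ to strings of polylogarithmic length, and let $1\le\sigma\le M^{1/10}$. There is a table of $\tilde O(M/\sigma)$ words, built in an expected $\tilde O(M^{O(1)})$ steps, that lists $f^{-1}(y)$ with $\tilde O(\sigma^3)$ steps of overhead and $\tilde O(\sigma^3)$ steps per item. It also computes $|f^{-1}(y)|$ in $\tilde O(\sigma^4)$ steps.*

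Let $S_1,\dots,S_N$ be the sets of the instance. We apply Lemma 4 to two kinds of functions.

1. For $1\le j\le T$, let $f_j(i)=(\mathrm{sk}_0(S_i),\mathrm{sk}_j(S_i))$. Use $\sigma=N^{\rho/4}$.
2. The function $f_0$ takes an index $i$ and a choice of at most $6w$ slots. It returns $(\mathrm{sk}_0(S_i),I)$, where $I$ is the set of tokens in those slots. If a chosen slot is blank, it returns a dummy value. Use $\sigma=P^2$.

Thus, for $|I|\le6w$, the number of sets in cell $y$ that contain $I$ is $|f_0^{-1}(y,I)|$.

### C. Search in PRISM

Say that $I$ has *type* $\kappa\in\{0,\dots,m\}^G$ if it has $\kappa_u$ tokens in class $u$ for every $u$. For $\|\kappa\|_1\le6w$, double counting gives the *moments* of cell $y$:
$$M_y(\kappa):=\sum_{S\text{ in cell }y}\ \prod_{u=1}^G\binom{z_u(S)}{\kappa_u}=\sum_{I\subseteq R\text{ of type }\kappa}|f_0^{-1}(y,I)|.\tag{2}$$
The last sum ranges over subsets of the query, so its length does not depend on $d$.

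**Lemma 5.** *Let $\hat z\in\mathbb Z^G$. A multiset of profiles, all within $\ell_1$-distance $3w$ of $\hat z$, is determined by its moments with $\|\kappa\|_1\le6w$. More precisely, the linear system for its multiplicities has a unique real solution.*

**Example 1.** Suppose there is one class and all overlaps in a cell lie in $\{4,5,6\}$. If the first three moments are $5$, $24$ and $47$, the multiplicities must be $2$, $2$ and $1$. We learn that exactly one set has overlap 6 without scanning the cell.

A single profile outside the ball can ruin this computation. Algorithm 1 therefore uses the other sketches to find such profiles and remove them first.

**Algorithm 1: Histogram of profiles in one instance**

1. For $1\le j\le T$, and each pair of sketch values with $\|\hat z_0(y)-\hat z_j(y')\|_1>2w$, list $f_j^{-1}(y,y')$. Call the listed indices *suspects*. Abort if more than $20TN^{1-\rho}$ items are listed in total.
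2. Compute the true profile of each distinct suspect. Tally the suspects by cell and profile.
3. Compute all moments by (2), and subtract the contribution of the tallies.
4. For each cell $y$, solve the system of Lemma 5 around $\hat z_0(y)$. Abort if it is inconsistent.
5. Return the sum of these solutions and the tallies.

## V. Theoretical Analysis

We first prove the lemmas, then the correctness of Algorithm 1, and finally the bounds on time and space.

### A. Proofs of the Lemmas

*Proof of Lemma 1.* **Step 1: passing between two ideals.** Take a field of degree $D$ from Fact 1, with ring of integers $\mathcal O$. Put $\|\alpha\|^2=\sum_\phi|\phi(\alpha)|^2$, summing over its $D$ complex embeddings. Write $\mathrm{Nm}$ for the absolute norm.

Let $I$ be a non-zero ideal. As a lattice, its dual is isometric to the fractional ideal $(I\mathfrak d)^{-1}$, where $\mathfrak d$ is the different. Every non-zero element of this fractional ideal has absolute norm at least $1/(\mathrm{Nm}(I)\Delta^D)$. By the AM–GM inequality, its length is at least $\sqrt D/(\Delta\,\mathrm{Nm}(I)^{1/D})$. By Fact 2, every class of $\mathcal O/I$ therefore has a representative with
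$$\|\alpha\|\le\tfrac12\sqrt D\,\Delta\,\mathrm{Nm}(I)^{1/D}.$$
Fix such representatives, choosing $0$ for the zero class. Let $J$ be an ideal with
$$\mathrm{Nm}(J)^{1/D}\ge m\Delta^2\,\mathrm{Nm}(I)^{2/D}.\tag{3}$$
Let $\xi$ be the difference of two sums, each consisting of $m$ products of two representatives. By AM–GM and Cauchy–Schwarz,
$$\mathrm{Nm}(\xi)^{1/D}\le\frac1D\sum_\phi|\phi(\xi)|\le\frac m2\Delta^2\,\mathrm{Nm}(I)^{2/D}<\mathrm{Nm}(J)^{1/D}.$$
Hence $\xi\in J$ forces $\xi=0$. So the residue of such a sum modulo $J$ determines the sum itself, and therefore its residue modulo $I$.

**Step 2: four encodings.** Let $\mathfrak p$ be a prime above $p$. Complete splitting gives ring isomorphisms
$$\mathcal O/\mathfrak p^{b}\cong\mathbb Z/p^{b},\qquad \mathcal O/p^{b}\mathcal O\cong(\mathbb Z/p^{b})^D .$$
We represent residues by least non-negative integers. Let $V(t,\beta)=\{0,\dots,2^\beta-1\}^t$. If $\beta\ge\mu$, a sum of $m$ products of $\beta$-bit numbers is less than $8^\beta$. We obtain the following $m$-encodings.

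- (E1) $V(1,\beta)\to\{0,\dots,Q-1\}^D$ with $3\beta\le D<6\beta$, for $\beta\ge\mu$. Let $Q$ be the least power of $p$ that is at least $m\Delta^2p^2$. Apply Step 1 with $I=\mathfrak p^D$ and $J=Q\mathcal O$. The residue modulo $p^D\ge8^\beta$ determines the sum.
- (E2) $V(t,1)\to V(1,O(t\mu))$. Pad $t$ to a power of two $D\ge2$. Apply Step 1 with $I=p^b\mathcal O$, where $m<p^b\le pm$, and with $J$ the least power of $\mathfrak p$ satisfying (3). Then $\log\mathrm{Nm}(J)=O(D\mu)$. Each coordinate of the original sum is at most $m$, so its residue determines it.
- (E3) $V(1,\beta)\to V(O(\beta/\log\beta),\beta')$ with $\log\beta\le\beta'\le\log\beta+O(1)$, for $\beta\ge\mu$. Take residues modulo all primes up to a suitable constant times $\beta$. Their product exceeds $8^\beta$.
- (E4) $V(t,\beta)\to V(1,O(t\beta))$, for $\beta\ge\mu$ and $t\le2^\beta$. Choose $t$ primes between $8^\beta$ and $2^{O(\beta)}$. Encode a vector by the least non-negative integer having its coordinates as residues.

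**Step 3: efficient construction.** We use (E1) and (E2) only on inputs so short that they can be found by exhaustive search over tables.

For (a), first reduce modulo $2^\beta$, where $\beta=2B+\mu+1$. This is an $m$-encoding because the signed sum has absolute value below $2^{\beta-1}$. Apply (E3) to every coordinate twice, stopping early if the current bit length is at most $m$. Each round keeps the bit length at least $\mu$ and multiplies the total number of bits by $O(1)$. Finally apply (E1) to every coordinate. This gives $t=O(\beta)$.

For fixed $m$, the final application of (E1) has only $O(\log\beta)$ possible inputs. There are $2^{O(\log\beta\log\log\beta)}$ candidate tables. Each can be checked against Definition 3 in time $(\log\beta)^{O(m)}$, which also produces its decoder.

For (b), use (E2) directly if $B<16$. Otherwise apply it to groups of $B_0=\lceil\log\log B\rceil$ bits, obtaining integers of $\beta_0=\Theta(B_0\mu)$ bits. Combine these in groups of $t_1=\lceil\log B\rceil$ by (E4), obtaining integers of $\beta_1=\Theta(t_1\beta_0)$ bits. Combine the remaining $\lceil B/(B_0t_1)\rceil$ integers by (E4) once more.

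We may take $\beta_0\ge B_0\mu$ and $\beta_1\ge t_1\beta_0$, so both uses of (E4) are valid. The result has $O(B\mu)$ bits. The table search and the sieving for primes take time $2^{O(\log B\log\log B)}$. ∎

*Proof of Lemma 2.* We have $G_0=4\mu gt$, so $G_0m\le8\mu st=O(sB\mu^2)$. Since $E(0)=0$, we also have $|R(q)|\le4\mu stQ\le m^3G_0$. Each non-zero coordinate of $x$ contributes one token to each class of its bucket, which gives the bound of $m$ tokens per class.

Every product $v\cdot E(q_i)_j$ is less than $m^4=2^{4\mu}$. Hence, for each bucket $b$ and position $j$,
$$\sum_\ell2^\ell z_{(b,j,\ell)}=\sum_{i:\,h(i)=b,\ x_i\ne0}E(x_i)_jE(q_i)_j .$$
The right side has at most $m$ terms. The decoder therefore recovers $\sum_{h(i)=b}q_ix_i$. Adding over the buckets gives $q^\top x$. ∎

*Proof of Lemma 3.* Let $R_u$ be the part of $R$ in class $u$. A trial in this class is positive with probability between $z_u/m$ and $z_u/m+|R_u|/m^4$. Adding standard deviations and biases over the classes gives
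$$\mathbb E\|\hat z-z\|_1\le\frac{Gm}{\sqrt r}+\frac{|R|}{m^3}\le2Gr,$$
because $r=\theta m\ge\theta^{-2}$ by (1). There are $Gr$ independent trials, and each changes the norm by at most $1/\theta$. McDiarmid's inequality gives
$$\Pr[\|\hat z-z\|_1>3Gr]\le e^{-2\theta^2Gr}=e^{-2\theta^3Gm}\le N^{-\rho}.\qquad∎$$

*Proof of Lemma 4.* We first test membership in the image of a function $F$ on $[M]$. Compose $F$ with a pairwise independent hash into $[4M]$, and extend the domain to $[4M]$ by repeating one argument. Given $y$, invert its hash by Fact 3 and check whether $F$ maps the result to $y$.

This test never accepts a value outside the image. It accepts every image value whose hash is shared with no other image value, which happens with probability at least $3/4$. Thus $O(\log M)$ independent hashes cover the whole image with probability at least $1/2$. We verify this during construction and repeat if necessary.

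Apply this test to $F_\ell(i)=(f(i),\lfloor i/2^\ell\rfloor)$ at each of $O(\log M)$ levels $\ell$. We can then decide whether a dyadic interval contains a preimage of $y$. Descending through the non-empty intervals lists the preimages with $O(\log M)$ tests each.

For counting, store the counts of the at most $M/\sigma$ values with more than $\sigma$ preimages. For any other value, list its preimages. ∎

*Proof of Lemma 5.* On $\{0,\dots,m\}^G$, the products of binomial coefficients in (2) span all polynomials of total degree at most $6w$. Translate so that $\hat z=0$. Suppose a non-zero real function $\nu$ on the ball satisfies $\sum_z\nu(z)F(z)=0$ for all such polynomials $F$.

Order the integers as $0\prec1\prec-1\prec2\prec-2\prec\cdots$. Choose $z^*$ in the support of $\nu$ that is maximal in the coordinatewise order, and put
$$F(z)=\prod_u\prod_{v\prec z^*_u}(z_u-v).$$
Its degree is at most $2\|z^*\|_1\le6w$. It is non-zero at $z^*$ and vanishes on the rest of the support of $\nu$. This is a contradiction. ∎

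### B. Correctness of PRISM

**Lemma 6.** *For every fixed query, Algorithm 1 returns the exact histogram of profiles with probability at least $4/5$.*

*Proof.* Call a sketch *accurate* for a set if $\|\hat z-z\|_1\le w$. A set is listed in round $j$ only if sketch $0$ or sketch $j$ is inaccurate for it. By Lemma 3, the expected number of listed items is at most $2TN^{1-\rho}$. Step 1 therefore aborts with probability at most $1/10$.

Except with probability $N\cdot N^{-\rho T}\le1/N$, every set has an accurate sketch $j\ge1$. Suppose this holds and Step 1 does not abort. A set that is not a suspect then satisfies
$$\|z-\hat z_0\|_1\le\|z-\hat z_j\|_1+\|\hat z_j-\hat z_0\|_1\le3w.$$
Step 3 produces exactly the moments of the non-suspects in each cell. By Lemma 5, Step 4 recovers their histogram. ∎

### C. Query Time and Index Size

**Theorem 1.** *Fix $C\ge2$ and $0<\varepsilon<1$. There are constants*
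$$s_0=O\big((C/\varepsilon)^3\log^9(C/\varepsilon)\big),\qquad\delta=\Omega\Big(\frac{\varepsilon^3}{C^2\log^7(C/\varepsilon)}\Big)$$
*such that the following holds whenever $s\ge s_0$ and $sB\le C\log n$. For any dataset of $n$ $(s,B)$-vectors, an index of size $\tilde O(n^{1-\delta})$ can be built in expected time $\tilde O(n^{1+\varepsilon})$. With probability at least $1-1/n$, it answers, for all $(s,B)$-vectors $q$ simultaneously,*

- *every counting query exactly in time $\tilde O(n^{1-\delta})$, and*
- *every top-$k$ query exactly in time $\tilde O(n^{1-\delta}+kn^\varepsilon)$.*

*After a data vector is replaced, the index is updated in expected time $\tilde O(n^\varepsilon)$. For $s<s_0$, the same statements hold with index size $\tilde O(n)$ and $\delta=\Omega(\varepsilon/s_0)$.*

*Proof.* **One instance.** Consider the following three numbers:

- the number $(m+1)^G$ of profiles or types;
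- the number $(m^4+1)^{Gr}$ of sketch values;
- the number of subsets of size at most $6w$ in a set of size $m^3G$, which is at most $(em^3G/6w)^{6w}$.

By (1), each is at most $m^{54Gr}\le N^{108/A}\le P$.

The domain of $f_0$ thus has size between $N$ and $NP$, so its table has $\tilde O(N/P)$ words. The other $T$ tables have $\tilde O(N^{1-\rho/4})$ words in total.

Steps 1 and 2 take $\tilde O(N^{3\rho/4}(P^2+N^{1-\rho}))$ steps. Step 3 makes at most $P^2$ counting calls of cost $\tilde O(P^8)$ each, and subtracts the tallies in $\tilde O(P^3)$ steps. Step 4 solves at most $P$ integer systems of size at most $P\times P$. Each takes time $\tilde O(P^5)$ by fraction-free elimination. Since a function evaluation costs $\tilde O(H)$, the total time is $\tilde O(HN^{1-\rho/4})$.

**One chunk.** A random map $h$ is balanced for a given vector with probability at least
$$\frac{(gm)!}{(m!)^g\,g^{gm}}\ge(e\sqrt m)^{-g}.$$
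The left side is the probability that $gm\ge s$ balls fill $g$ bins evenly. Hence the $H$ maps cover the chunk with probability at least $1-1/N$. Also, $g\le2C'\log N/m$ and $\rho\ge2\Lambda/m$. For large $N$ this gives
$$\log H\le\frac{4C'\mu}{m}\log N\le\frac{\rho}{16}\log N .$$
All $H$ instances together therefore use time and space $\tilde O(N^{1-\rho/8})$.

There are at most $(d\,2^{B+1})^s$ query vectors. Keep $O(s\log d+sB+\log n)$ independent copies of the sketches and tables of each instance, and return the majority histogram. By Lemma 6, a Chernoff bound and a union bound, all histograms in all chunks are correct for all queries with probability at least $1-1/n$.

After removing the placeholders from the zero profile, Lemma 2 converts profiles into scores. This answers counting queries on the chunk. Apart from the one-time $n^{o(1)}$ cost of Lemma 1, a chunk is built in expected time $\tilde O(N^{a_0})$ for an absolute constant $a_0\ge2$.

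**The dataset.** Take $N=\lceil n^{\varepsilon/a_0}\rceil$, $C'=a_0C/\varepsilon$ and $s_0=m$. Index each full chunk of $N$ consecutive vectors, and scan the remainder at query time. This gives the bounds for space, construction and counting with $\delta=\varepsilon\rho/(8a_0)$. An update rebuilds one chunk.

For a top-$k$ query, find the $k$-th largest score $\tau$ by binary search with $O(B+\log s)$ counting queries. The counts for the individual chunks show which ones contain a score above $\tau$, and there are fewer than $k$ of them. Scan these chunks, together with at most $k$ chunks that contain a score equal to $\tau$.

**Constant sparsity.** Suppose $s<s_0$. For each coordinate set $I$ contained in the support of some vector of the chunk, let $X_I$ consist of the vectors whose supports contain $I$. Store their restrictions to $I$ in a partition tree. The total size is $O(2^sN)$. Möbius inversion on the common support of $q$ and $x$ gives
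$$\#\{x:q^\top x\ge\tau\}=\sum_{J\subseteq I\subseteq\mathrm{supp}(q)}(-1)^{|I\setminus J|}\ \#\Big\{x\in X_I:\sum_{i\in J}q_ix_i\ge\tau\Big\}.$$
By Fact 4, this is evaluated in time $\tilde O(N^{1-1/s_0})$. We choose $a_0$ large enough to cover this construction too, and combine the chunks as before. ∎

The last argument works for constant $s$ and any $B$, at an additional cost polynomial in $B$.

The theorem also applies to the real weights considered in [1].

**Corollary 1.** *Fix $c,\gamma\in(0,1)$. Let data and queries have entries in $[0,1]$, at most $C\log n$ of them non-zero. Put $B=1+\lceil\log\frac1{\gamma(1-c)}\rceil$. With the sublinear time and index size of Theorem 1 for the constant $CB$, and the same success probability, we can return $x$ with $q^\top x\ge c\,q^\top x^*$ whenever $q^\top x^*\ge\gamma(\|q\|_1+\|x^*\|_1)$.*

*Proof.* Round entries down to multiples of $2^{1-B}$ as they are read, and search exactly. Rounding increases no score. It lowers the score of $x^*$ by at most $2^{1-B}(\|q\|_1+\|x^*\|_1)\le(1-c)\,q^\top x^*$. ∎

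Thus $1/\delta$ grows only polylogarithmically in $1/\gamma$ and $1/(1-c)$.

**Remark 1.** Take $s=d$ constant. Theorem 1 then counts points in halfspaces when the points and the normal vectors have integer entries of at most $(C/d)\log n$ bits. For $d\ge s_0$ its exponent does not depend on $d$, so it beats the $n^{1-1/d}$ bound of partition trees once $d>1/\delta$ as well. Semigroup lower bounds do not apply, because PRISM subtracts and inspects bits.

## VI. Optimality of the Threshold

The Orthogonal Vectors problem (OV) asks whether two sets of $n$ vectors in $\{0,1\}^L$ contain an orthogonal pair, one vector from each set. The *Orthogonal Vectors Conjecture* states that for every $\eta>0$ there is a constant $c'$ such that no randomized algorithm solves OV with $L=c'\log n$ in time $O(n^{2-\eta})$.

The conjecture is traditionally derived from the Strong Exponential Time Hypothesis. Since subexponential $k$-SAT algorithms have recently been reported (see [28]), we assume it directly.

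**Theorem 2.** *Let $s(n)$ and $B(n)$ be computable in time $O(n)$, with $s\to\infty$, $sB/\log n\to\infty$ and $sB=n^{o(1)}$. Assume the Orthogonal Vectors Conjecture. Then no index for exact top-1 queries on $(s,B)$-vectors has polynomial construction time, success probability $2/3$ and query time $O(n^{1-\delta})$ for a constant $\delta>0$. This holds even for non-negative vectors of dimension $s$.*

*Proof.* Suppose such an index is built in time $O(n^b)$, where we may assume $b\ge1$ and $\delta<1$. Take an OV instance with $L=c'\log n$. Divide its first set into chunks of size $N=\lceil n^{1/(2b)}\rceil$, so that $L\le2bc'\log N$. Write $s=s(N)$ and $B=B(N)$.

Let $a_1\ge1$ be an integer such that Lemma 1(b) encodes $D$ bits into $a_1D\mu$ bits. Choose a constant $m$ with $6a_1\mu L/m\le(\delta/2)\log N$, and put
$$D=\Big\lfloor\min\Big\{\frac Lm,\ \frac B{7a_1\mu}\Big\}\Big\rfloor .$$

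Suppose first that $D=0$. For large $N$ this means $B<7a_1\mu$, and hence $s\ge L$. Complement the data vectors. A query $y$ then attains the score $\|y\|_1$ exactly when it is orthogonal to some original vector.

Now suppose $D\ge1$. Divide the coordinates into $g=\lceil L/(mD)\rceil\le2L/(mD)$ blocks, each made of $m$ groups of $D$ bits. Encode each group by Lemma 1(b). Block $u$ of $x$ and of $y$ becomes $X_u,Y_u\in\mathbb Z^m$. The value $X_u^\top Y_u<2^{3a_1D\mu}$ determines whether $x$ and $y$ are orthogonal on that block.

Enumerate the tuples $(v_1,\dots,v_g)$ of values in this range that decode to zero. There are at most $2^{6a_1\mu L/m}\le N^{\delta/2}$ of them. The vectors $x$ and $y$ are orthogonal if and only if, for some such tuple, the non-positive quantity
$$-\sum_u(X_u^\top Y_u-v_u)^2=\sum_u\big\langle(X_u,1)^{\otimes2},\,-(Y_u,-v_u)^{\otimes2}\big\rangle$$
is zero. This is an inner product whose data vector does not depend on the tuple. All entries have absolute value less than $W=2^{6a_1D\mu}$.

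Replace every entry $e$, on both sides, by the pair $(W+e,W-e)$. This doubles each score and adds a known constant. The entries are now non-negative and have at most $B$ bits. The dimension is
$$2g(m+1)^2=O(1+\log N/B)=o(s).$$

In either case, index each chunk and ask at most $N^{\delta/2}$ queries per chunk for each $y$. Repeat $O(\log n)$ times to reduce the error. The total time is
$$n^{o(1)}\cdot\frac nN\big(N^b+nN^{1-\delta/2}\big)\le n^{2-\delta/(4b)+o(1)}.$$
The saving does not depend on $c'$, which contradicts the conjecture. ∎

## VII. Conclusion

Exact MIPS over sparse integer vectors has polynomially sublinear query time when the weights of each vector occupy $sB=O(\log n)$ bits, whatever the vocabulary size. Beyond constant sparsity, the index is also polynomially smaller than the dataset. Under the Orthogonal Vectors Conjecture, this bit length is the threshold for every growing sparsity with $sB=n^{o(1)}$. It remains open whether the roughly quadratic dependence of $1/\delta$ on $sB/\log n$ can be reduced, and whether moment correction can be made useful at practical sizes.

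## References

[1] X. Zhao, Z. Chen, K. Huang, R. Zhang, B. Zheng, and X. Zhou. Efficient approximate maximum inner product search over sparse vectors. In *ICDE*, 2024.

[2] A. Z. Broder, D. Carmel, M. Herscovici, A. Soffer, and J. Y. Zien. Efficient query evaluation using a two-level retrieval process. In *CIKM*, 2003.

[3] S. Ding and T. Suel. Faster top-k document retrieval using block-max indexes. In *SIGIR*, 2011.

[4] S. Bruch, F. M. Nardini, A. Ingber, and E. Liberty. An approximate algorithm for maximum inner product search over streaming sparse vectors. arXiv:2301.10622, 2023.

[5] R. Venturini. The abc index: Exact retrieval for learned sparse representations. arXiv:2611.28555, 2026.

[6] T. Christiani and R. Pagh. Set similarity search beyond MinHash. In *STOC*, 2017.

[7] T. D. Ahle and J. B. T. Knudsen. Subsets and supermajorities: Optimal hashing-based set similarity search. In *FOCS*, 2020.

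[8] J. Matoušek. Efficient partition trees. *Discrete Comput. Geom.*, 8, 1992.

[9] B. Chazelle. Lower bounds on the complexity of polytope range searching. *J. Amer. Math. Soc.*, 2, 1989.

[10] J. Alman and R. Williams. Probabilistic polynomials and Hamming nearest neighbors. In *FOCS*, 2015.

[11] J. Alman, T. M. Chan, and R. Williams. Polynomial representations of threshold functions and algorithmic applications. In *FOCS*, 2016.

[12] T. M. Chan. Orthogonal range searching in moderate dimensions: k-d trees and range trees strike back. In *SoCG*, 2017.

[13] K. Gajulapalli, A. Golovnev, S. King, and S. Saraogi. Online orthogonal vectors revisited. arXiv:2605.04798, 2026.

[14] R. Williams. On the difference between closest, furthest, and orthogonal pairs. In *SODA*, 2018.

[15] L. Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. In *CCC*, 2018.

[16] B. Saha, Y. Xu, and C. Ye. Furthest pair requires quadratic time in superconstant dimension under SETH. Preprint, 2026. Cited from memory; no proof here depends on it.

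[17] A. Rubinstein. Hardness of approximate nearest neighbor search. In *STOC*, 2018.

[18] D. V. Chudnovsky and G. V. Chudnovsky. Algebraic complexities and algebraic curves over finite fields. *J. Complexity*, 4, 1988.

[19] H. W. Lenstra, Jr. Codes from algebraic number fields. In *Mathematics and Computer Science II*, CWI Monographs 4, 1986.

[20] V. Guruswami. Constructions of codes from number fields. *IEEE Trans. Inf. Theory*, 49, 2003.

[21] I. Cascudo, R. Cramer, C. Xing, and C. Yuan. Amortized complexity of information-theoretically secure MPC revisited. In *CRYPTO*, 2018.

[22] M. A. Tsfasman and S. G. Vlăduţ. Infinite global fields and the generalized Brauer–Siegel theorem. *Moscow Math. J.*, 2, 2002.

[23] W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Math. Ann.*, 296, 1993.

[24] A. Fiat and M. Naor. Rigorous time/space trade-offs for inverting functions. *SIAM J. Comput.*, 29, 1999.

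[25] S. McCauley. Improved space-efficient approximate nearest neighbor search using function inversion. In *ESA*, 2024.

[26] B. Aronov, J. Cardinal, J. Dallant, and J. Iacono. A general technique for searching in implicit sets via function inversion. In *SOSA*, 2024.

[27] P. Li and A. C. König. b-Bit minwise hashing. In *WWW*, 2010.

[28] A. Abboud, S. Akmal, R. Safier, and N. Wallheimer. Lower bounds for structured OMv, APSP, and triangle detection. arXiv:2611.39095, 2026.
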